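# A Short Proof of the Denseness Theorem for Polygonal Distributions

Claude

*Autonomous unpublished manuscript*

### Abstract

A polygonal distribution is a finite mixture of triangular distributions on the unit interval. Nguyen & McLachlan (2017) showed that non-negative combinations of triangular densities uniformly approximate every non-negative, concave, and twice continuously-differentiable function. We prove this by rounding the derivative of the target up to a multiple of $\epsilon$ and integrating. The argument uses no interpolation, no second derivative, and no system of equations. We also recover the original rate of approximation, with the same constant, and extend the result to all continuous concave densities.

## 1 Introduction

Questions about concave functions can often be reduced to questions about functions with a single corner. There are two classical ways of doing so. One represents the function as an integral of triangular functions (Blaschke & Pick (1916); cf. Clausing (1980)). The other inscribes a polygon in the graph and expands it as a sum with one term per corner (Hardy et al. (1929); cf. Niculescu & Persson (2006, Ch. 1)).

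Related devices are in use in statistics and optimization. Mariucci et al. (2017) integrate a mixture representation of monotone functions to obtain concave log-densities that are built from the functions $\min\{x,\theta\}$. Decompositions of concave sequences into triangular ones appear in Wang et al. (2021, Prop. 4.3) and Du (2026, App. F.1). Our concern is with the polygonal distributions of Karlis & Xekalaki (2008), which are defined as follows.

For $x\in[0,1]$, the triangular density with mode $\theta\in(0,1)$ is

$$f(x;\theta)=\begin{cases}2x/\theta, & \text{if } x<\theta,\\ 2(1-x)/(1-\theta), & \text{if } x\ge\theta,\end{cases}\tag{1}$$

and the boundary cases are $f(x;0)=2(1-x)$ and $f(x;1)=2x$. A *polygonal approximation* with $g$ components is a function

$$u(x)=\sum_{i=1}^{g}\pi_i f(x;\theta_i),\qquad \pi_i\ge0,\quad\theta_i\in[0,1].\tag{2}$$

It is a *polygonal density* when the weights $\pi_i$ sum to one.

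The main approximation result of Nguyen & McLachlan (2017, Thm. 2) states that every non-negative, concave, and twice continuously-differentiable function $h$ on $[0,1]$ is a uniform limit of functions of form (2). Their proof interpolates $h$ on a regular grid and quotes an error bound from de Boor (2001, Ch. 3). It then sets up a linear system for the weights, exhibits a solution, and checks its signs. This yields an error of at most $\sup|h''|/(8g^2)$ with $g+1$ components.

In this article, we firstly give a shorter, self-contained proof of that theorem under a weaker hypothesis. Secondly, we recover the error bound. Thirdly, we remove all smoothness assumptions and treat approximation by densities. The first of these is complete at the end of the proof of Theorem 1, and does not depend on anything that follows it.

## 2 Approximations via Rounded Slopes

We begin with the familiar identity

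$$\min\{x,\theta\}-\theta x=\tfrac12\theta(1-\theta)f(x;\theta),\qquad x,\theta\in[0,1].\tag{3}$$

Both sides equal $x(1-\theta)$ for $x\le\theta$ and $\theta(1-x)$ for $x\ge\theta$. In particular, they vanish at $x=0$ and at $x=1$.

**Lemma 1.** *Let $u(x)=a+bx+\sum_{i=1}^m c_i\min\{x,\theta_i\}$, where $a,b\in\mathbb{R}$, $c_i\ge0$, and $\theta_i\in[0,1]$. If $u(0)\ge 0$ and $u(1)\ge0$, then $u$ is a polygonal approximation with $m+2$ components.*

*Proof.* By (3), $u(x)$ is the sum of $\sum_i\frac12c_i\theta_i(1-\theta_i)f(x;\theta_i)$ and an affine function that agrees with $u$ at $0$ and $1$. That affine function is $\frac12u(0)f(x;0)+\frac12u(1)f(x;1)$. □

Say that $h$ has a *non-increasing slope* if $h(x)=h(0)+\int_0^xh'(t)\,\mathrm{d}t$ for some non-increasing function $h':[0,1]\to\mathbb{R}$. Every concave and continuously-differentiable function on $[0,1]$ has this property. The next result therefore contains the theorem of Nguyen & McLachlan (2017).

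**Theorem 1.** *If $h\ge0$ has a non-increasing slope, then for every $\epsilon>0$ there is a polygonal approximation $u$ such that $h\le u\le h+\epsilon$ on $[0,1]$.*

*Proof.* Round the slope up to a multiple of $\epsilon$ and integrate:

$$s(t)=\epsilon\left\lceil h'(t)/\epsilon\right\rceil,\qquad u(x)=h(0)+\int_0^xs(t)\,\mathrm{d}t.$$

Since $h'\le s\le h'+\epsilon$, we have $0\le h\le u\le h+\epsilon$.

The function $s$ is non-increasing, and descends from $s(0)$ to $s(1)$ in $m=[s(0)-s(1)]/\epsilon$ steps of height $\epsilon$. These occur at the points $\theta_i=\sup\{t:s(t)\ge s(1)+i\epsilon\}$, $i=1,\dots,m$, which need not be distinct. Away from these points, $s(t)=s(1)+\epsilon\sum_i\mathbf{1}\{t<\theta_i\}$. Hence

$$u(x)=h(0)+s(1)x+\epsilon\sum_{i=1}^m\min\{x,\theta_i\},$$

and Lemma 1 applies. □

*Remark* 1. The construction can be read off the graph of $h'$. At each point $\theta$ where $h'$ falls to or past a multiple of $\epsilon$, place a component with mode $\theta$ and weight $\epsilon\theta(1-\theta)/2$. The two boundary components supply the values at the end points.

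*Remark* 2. The first sentence of Nguyen & McLachlan (2017, Thm. 2) asserts denseness, which is what we have proved. Its second sentence, as printed, chooses the approximation before $\epsilon$. That order would force $h$ to be piecewise linear, and we regard it as a misprint.

*Remark* 3. We claim no novelty for Lemma 1. The left-hand side of (3) is the Green's function behind the classical integral representation, and the lemma is a form of the classical expansion over corners. Rounding is likewise Lebesgue's standard approximation by simple functions. Our contribution is to apply it to $h'$, which we have not seen done for this theorem.

The shortest alternative known to us applies Lemma 1 to an inscribed polygon. One must then prove that the polygons converge, and also that their chord slopes decrease, so that $c_i\ge0$. A proof via the integral representation must establish that representation and then discretize it uniformly in $x$. These arguments are already short, but rounding removes their extra steps: the error is at most $\epsilon$ by construction, and every $c_i$ equals $\epsilon$.

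Theorem 1 uses $O(1/\epsilon)$ components. When a second derivative is available, the usual circumscribed polygon gives the more economical bound that is implicit in the original proof.

**Proposition 1.** *Let $h$ be non-negative, concave, and twice continuously-differentiable on $[0,1]$, and put $M=\sup|h''|$. For every $g\in\mathbb{N}$, there is a polygonal approximation $u$ with at most $g+1$ components such that*

$$h\le u\le h+\frac{M}{8g^2}.\tag{4}$$

*Proof.* Let $u$ be the minimum of the tangent lines to $h$ at the $g$ points $(2j-1)/(2g)$, $j=1,\dots,g$. Concavity gives $u\ge h$. Each $x\in[0,1]$ is within $1/(2g)$ of a point of tangency, so Taylor's theorem gives $u(x)-h(x)\le\frac12M(2g)^{-2}$. The slope of $u$ is a non-increasing step function, with drops $c_i>0$ at no more than $g-1$ points $\theta_i$. Integrating it, as above, puts $u$ in the form required by Lemma 1. □

## 3 Results for Continuous Concave Densities

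A continuous concave function may have infinite slope at an end point. To handle this, we use the standard fact that a concave function on $(0,1)$ has a finite, non-increasing right derivative, and is an indefinite integral of that derivative on every compact subinterval (cf. Rockafellar (1970, Thm. 24.1 and Cor. 24.2.1)).

**Proposition 2.** *A function $h$ on $[0,1]$ is a uniform limit of polygonal approximations if and only if it is continuous, non-negative, and concave. In that case, for every $\delta>0$, some polygonal approximation $u$ satisfies $h\le u\le h+\delta$.*

*Proof.* The three properties hold for (1), and are preserved by non-negative combinations and uniform limits.

Conversely, put $k(x)=h(\eta+(1-2\eta)x)+\delta/3$. By uniform continuity, $h\le k\le h+2\delta/3$ for small enough $\eta\in(0,1/2)$. By the fact above, $k$ has a non-increasing slope. Apply Theorem 1 to $k$ with $\epsilon=\delta/3$. □

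So far, as in the original theorem, the weights have not been required to sum to one. Because our approximations lie above the target, normalizing them controls both the uniform error and the KL (Kullback–Leibler) divergence $K(h\|p)=\int_{\{h>0\}}h\log(h/p)\,\mathrm{d}x$.

**Proposition 3.** *Let $h$ be a continuous and concave density on $[0,1]$, and let $\delta>0$.*

*(i) There is a polygonal density $p$ with $\sup|p-h|\le2\delta$ and $K(h\|p)\le\delta$.*

*(ii) There is a density $q$, equal to the square of a polygonal approximation, with $K(h\|q)\le2\delta$.*

*Proof.* For (i), take $u$ from Proposition 2 and put $I=\int_0^1u\,\mathrm{d}x\in[1,1+\delta]$. Then $p=u/I$ is a polygonal density, so $0\le p\le2$ and

$$p-h=(u-h)-(I-1)p\in[-2\delta,\delta].$$

Since $h\le Ip$, we also have $K(h\|p)\le\log I\le\delta$.

For (ii), note that $h^{1/2}$ is continuous, non-negative, and concave. Proposition 2 gives a polygonal approximation $v$ with $h^{1/2}\le v\le h^{1/2}+\delta$, whose $\mathcal{L}_2$-norm therefore lies in $[1,1+\delta]$. Put $q=(v/\|v\|_2)^2$. Then $h\le\|v\|_2^2\,q$, and so $K(h\|q)\le2\log(1+\delta)\le2\delta$. □

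*Remark* 4. If the density $h$ is twice continuously-differentiable, we may take $u$ from Proposition 1 in the proof of (i). This gives a polygonal density with at most $g+1$ components and uniform error at most $M/(4g^2)$.

*Remark* 5. Part (ii) contains Nguyen & McLachlan (2017, Prop. 2). The proof given there uses an inequality of Massart and applies the denseness theorem to $h^{1/2}$, whose second derivative can be unbounded, as it is for $h(x)=2x$. The argument above needs neither that inequality nor any smoothness of $h^{1/2}$.
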